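# How Many Constants Does a Composition Need? Forward Effects, Unique Names, and Towers of Exponentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoffmann, Bertoli, Helmert, and Pistore (2009) compile web service composition with *strictly forward effects* into conformant planning, reserving one tuple of constants for the outputs of each service. They ask how many constants a planner should create. We study this question for tasks without inconsistent actions. One tuple per service always suffices under strictly forward effects, but only because the language cannot tell two outputs apart. If the goal may contain a single inequality, then solvable tasks with predicates of arity $r\ge2$ can require a number of constants that is a tower of $r-1$ exponentials in the task size.

We then determine the tower height for the larger class of *forward effects* with inequalities. Consider plans in which the derivation of each constant, traced through the inputs that effects mention, has depth at most $D$ and at most $w$ leaves. For fixed $r\ge 2$, $D\ge2$ and $w$, and a sufficiently large fixed bound on the number of variables, the worst-case length of a shortest such plan is a tower of exactly $rw-1$ exponentials. Deciding whether such a plan exists is nevertheless only coNP-complete. When the depth may grow, binary predicates suffice for towers whose height is exponential in the depth. As a consequence, no compilation into conformant planning can handle inequalities with elementary overhead in task size and plan length.

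## 1. Introduction

Web services create objects such as tickets, quotes and reservations, whereas most planners need all objects to be declared in advance. Hoffmann, Bertoli, Helmert, and Pistore (2009), henceforth HBHP, bridge this gap for a form of web service composition (WSC) with ontologies and incomplete information. They identify the case of *forward effects*, where a service changes nothing except facts about the constants it creates. For the sub-case of *strictly forward effects*, they give a compilation into conformant planning over a fixed supply of potential constants.

The size of that supply is left open. The compilation is proved complete for plans that use one output tuple per service. For forward effects in general, HBHP single out the number of constants as the key question in adapting a planner (their Section 4.5). One might hope that a moderately larger supply lets the approach cover moderately richer tasks.

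We show that this hope fails for an extension that looks harmless. HBHP assume that different constants denote different objects, but their language cannot test this. We let preconditions and goals contain inequalities $x\ne x'$, as in PDDL. Inequalities disappear when a task is grounded, and they do not affect how states are updated. Their effect on the number of constants is shown in Table 1. Throughout, $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$.

| | Plan length, no inequalities | Plan length, with inequalities | Plan existence, either case |
|---|---|---|---|
| Strictly forward effects | polynomial | $\exp_{r-1}(n^{\Theta(1)})$ | coNP-complete |
| Forward effects, plans of depth $\le D$ and width $\le w$ | polynomial | $\exp_{rw-1}(n^{\Theta(1)})$ | coNP-complete |

Table 1: Worst-case length of shortest plans, and complexity, for tasks of size $n$ without inconsistent actions. The predicate arity $r\ge2$, the bounds $D\ge2$ and $w\ge1$, and a bound $k\ge\max(r+1,w+3)$ on the number of variables are fixed. The tower bounds also hold for the number of constants.

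Depth and width describe how a constant is derived from the inputs that service effects mention. A chain of services, each relating its output to one input, has width 1 however long it is. A service that bundles two such results has width 2. Each unit of width costs $r$ exponentials, while fixed depth costs none.

Our first contribution is the lower bound. Its services and ontology lie within the original formalism, and its only inequality is in the goal
$$\exists x,x' : x\ne x'\wedge \mathit{Twin}(x,x').$$
The bound is unconditional, and it holds however the plan shares output constants among actions.

Our second contribution is the upper bound of the same height. We arrange potential constants in a tree, so that one exponential pays for a whole chain of service calls. We then use the clausal form of the task to save one further exponential. The same argument reduces plan existence to one unsatisfiability test of polynomial size.

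Section 2 provides background, and Section 3 fixes the formalism. Sections 4 and 5 present the lower and upper bounds. Section 6 covers related work, and Section 7 concludes. The longer proofs are sketched in the text and given in full in Appendix A.

## 2. Background

### 2.1 Forward Effects and the Compilation

In general WSC, applying a service is a belief update, because the ontology may force old facts to change. HBHP show that under forward effects old facts never change (their Lemma 1). Plan existence remains undecidable (their Theorem 6).

Under strictly forward effects, effects do not mention inputs. HBHP give each operator one tuple of potential outputs and move all effects into the initial state formula. The compiled actions merely mark constants as existing. For tasks without inconsistent operators, HBHP prove two statements. Every compiled plan has a subsequence that is an original plan (their Theorem 7). Every original plan that uses at most one output tuple per operator extends to a compiled plan (their Theorem 8).

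### 2.2 Unique Names

HBHP regard the user's request as the description of a desired service, whose outputs are the goal variables. The outputs of an existing service must be pairwise different, but the goal variables may coincide. The inequality in our goal thus holds the composed service to the same rule as its components.

**Example 1** *A service **getQuote** outputs a quote, and the ontology says that every quote is for rail or for air travel. For each of the two modes, a service compares two different quotes of that mode. The goal is a comparison. Since the modes are not known in advance, a plan must call **getQuote** three times, with three different output constants.*

Example 1 relies on the pigeonhole principle. With relations in place of concepts, a plan can rely on Ramsey's theorem in the same way.

## 3. Formalizing WSC with Inequalities

### 3.1 Syntax

A task is a tuple $(\mathcal P,\Phi_{IC},\mathcal O,C_0,\phi_0,\phi_G)$. Here $\mathcal P$ is a set of predicates, $\Phi_{IC}$ is a set of universally quantified clauses (the integrity constraints), and $C_0$ is the set of initial constants. The formula $\phi_0$ is a conjunction of ground literals, and $\phi_G$ is an existentially quantified conjunction of literals. All constants mentioned in the task belong to $C_0$.

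An operator $o=(X_o,\mathrm{pre}_o,Y_o,\mathrm{eff}_o)\in\mathcal O$ has input variables $X_o$ and output variables $Y_o$. Its precondition is a conjunction of literals over $X_o$, and its effect is a conjunction of literals over $X_o\cup Y_o$. An action $a$ instantiates the inputs with constants $C_a$, and the outputs with pairwise different constants $E_a$.

The task has *forward effects* if:

1. every effect literal contains an output variable, and
2. within each clause of $\Phi_{IC}$, all literals have the same set of variables.

We call an input variable *linked* if it occurs in the effect. The task has *strictly forward effects* if, in addition, no input is linked. HBHP denote these classes by $\mathcal{WSC}|_{fwd}$ and $\mathcal{WSC}|_{sfwd}$. We write $\mathcal{WSC}|^{\ne}_{fwd}$ and $\mathcal{WSC}|^{\ne}_{sfwd}$ when preconditions and the goal may also contain inequalities. Effects and integrity constraints never contain them. An operator without outputs has an empty effect, so we assume that there are none.

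The *size* $n\ge2$ of a task is its number of symbol occurrences. A task has *arity* $k\ge2$ if $k$ bounds the arity of predicates, the numbers of inputs and of outputs of each operator, and the number of variables in each clause and in the goal. It has *predicate arity* $r$, where $1\le r\le k$, if no predicate has more than $r$ arguments.

### 3.2 Semantics

A state $s=(C_s,I_s)$ consists of a finite set of constants and a truth assignment to the propositions over them. Quantifiers range over $C_s$, and $c\ne c'$ holds iff $c$ and $c'$ are different constants. The initial states are those with $C_s=C_0$ that satisfy $\Phi_{IC}\wedge\phi_0$.

An action $a$ *fires* in $s$ if $C_a\subseteq C_s$, $E_a\cap C_s=\emptyset$ and $s\models\mathrm{pre}_a$. By Lemma 1 of HBHP, its outcomes in a reachable state are then
$$res(s,a)=\{(C_s\cup E_a,I')\mid I'|_{C_s}=I_s,\ I'\models\Phi_{IC}\wedge\mathrm{eff}_a\}.$$
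An action that does not fire leaves the state unchanged. An *execution* of an action sequence chooses an initial state and an outcome for each action. The sequence is a *plan* if every execution ends in a state satisfying $\phi_G$.

**We assume throughout that tasks have no inconsistent actions.** That is, $\Phi_{IC}\wedge\mathrm{eff}_a$ is satisfiable over $C_0\cup C_a\cup E_a$ whenever $E_a$ is disjoint from $C_0\cup C_a$. The formula is then satisfiable over every larger set as well, since additional constants can copy an existing one. Hence every action has an outcome in every reachable state. For strictly forward effects, this is the assumption of HBHP's Theorems 7 and 8.

### 3.3 Depth and Width

**Definition 1** *Assume an execution. Constants in $C_0$ have depth and width 0. If an action fires with its linked input variables instantiated by $c_1,\dots,c_l$, where $l\ge0$, then each of its outputs has*
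$$\text{depth } 1+\max(0,\mathrm{depth}(c_1),\dots,\mathrm{depth}(c_l)),\qquad \text{width } \max\Big(1,\sum_{i=1}^l\mathrm{width}(c_i)\Big).$$
*For $D,w\ge1$, a $(D,w)$-plan is a plan in all of whose executions all constants have depth at most $D$ and width at most $w$.*

Inputs that are not linked do not count. In particular, under strictly forward effects every plan is a $(1,1)$-plan, however many services it chains together.

## 4. Tasks that Need Many Constants

We construct tasks in which the environment can avoid the goal only by coloring words so that each word differs in color from its shifts. This is possible until the alphabet becomes enormous.

### 4.1 The Construction

Let $r,f,b\ge2$ and $d\ge0$, and put $w=f^d$. The task $\Pi(r,f,d,b)$ has:

- unary predicates $L_0,\dots,L_d$;
- binary predicates $\mathit{Twin}$, $\mathit{Next}_0,\dots,\mathit{Next}_d$ and $\mathit{Part}_1,\dots,\mathit{Part}_f$;
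- $r$-ary predicates $\mathit{Col}_1,\dots,\mathit{Col}_{8b}$.

Both $C_0$ and $\phi_0$ are empty. The goal is $\exists x,x':x\ne x'\wedge\mathit{Twin}(x,x')$. There are two integrity constraints:
$$\forall x,x':\mathit{Twin}(x,x')\vee\mathit{Next}_0(x,x'),\qquad \forall x_1,\dots,x_r:\bigvee_{c=1}^{8b}\mathit{Col}_c(x_1,\dots,x_r).$$

Write $\mathit{level}_j(y)$ for $L_j(y)\wedge\bigwedge_{i\ne j}\neg L_i(y)$. The following operators have one output $y$.

- **get** has no inputs, an empty precondition, and the effect $\mathit{level}_0(y)$.
- **join**$_j$, for $1\le j\le d$, has the inputs $x_1,\dots,x_f$, the precondition $\bigwedge_i L_{j-1}(x_i)$, and the effect $\mathit{level}_j(y)\wedge\bigwedge_i\mathit{Part}_i(y,x_i)$.

The remaining operators have two outputs $y,y'$ and the effect $\mathit{Twin}(y,y')\wedge\bigwedge_i(\neg L_i(y)\wedge\neg L_i(y'))$. Each of them therefore achieves the goal when it fires.

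- **step**$_j$, for $1\le j\le d$, has the inputs $z,z',x_1,\dots,x_{f+1}$ and the precondition
$$L_j(z)\wedge L_j(z')\wedge\bigwedge_{i=1}^f\big(\mathit{Part}_i(z,x_i)\wedge\mathit{Part}_i(z',x_{i+1})\big)\wedge\mathit{Next}_{j-1}(x_1,x_{f+1})\wedge\neg\mathit{Next}_j(z,z').$$
- **match**$_c$, for $1\le c\le8b$, has the inputs $x_1,\dots,x_{r+1}$ and the precondition
$$\bigwedge_{i=1}^{r+1}L_d(x_i)\wedge\mathit{Next}_d(x_1,x_{r+1})\wedge\mathit{Col}_c(x_1,\dots,x_r)\wedge\mathit{Col}_c(x_2,\dots,x_{r+1}).$$

The task has forward effects, predicate arity $r$, arity $\max(r+1,f+3)$, and size $O(d^2+(d+1)f+b(r+d))$. For $d=0$, only **get** and the **match** operators remain, so the effects are strictly forward and the arity is $r+1$. No action is inconsistent, because making all $\mathit{Twin}$ and $\mathit{Col}_1$ propositions true satisfies both constraints and contradicts no effect.

### 4.2 Plan Length

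**Theorem 1 (Lower Bound)** *Assume $r,f,b\ge2$, $d\ge0$ and $w=f^d$. Then $\Pi(r,f,d,b)$ has a plan, and all its plans are $(d+1,w)$-plans. Every plan has an execution in which **get** fires more than $\exp_{rw-1}(b)$ times.*

**Proof Sketch:** Outputs of **get** are letters, and **join** interleaves words. So $r$ constants of level $d$ represent a word of length $rw$, which the second constraint colors. To avoid the goal, the environment must make $\mathit{Next}_j$ contain the shift relation, and must color a word and its shift differently. By Ramsey's theorem, this is impossible for a large alphabet. For $\exp_{rw-1}(b)$ letters it is possible, by the color reduction of Cole and Vishkin (1986). □

The environment in this proof never looks ahead in the plan. Observing the outcomes of actions would therefore not reduce the worst-case number of calls.

Ontology languages typically offer only unary and binary predicates. Setting $r=f=b=2$ shows that this restriction does not help.

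**Corollary 1 (Binary Predicates)** *For every $d\ge1$, there is a solvable $\mathcal{WSC}|^{\ne}_{fwd}$ task of size $O(d^2)$, arity 5 and predicate arity 2, all of whose plans have depth at most $d+1$ and length greater than $\exp_{2^{d+1}-1}(2)$.*

### 4.3 Consequences for Compilation

Theorem 1 applies directly to any method that draws the constants of a plan from a supply fixed in advance. It also limits compilations that represent constants in some other way. A function is *elementary* if it is bounded by $\exp_h$ for some fixed $h$.

**Corollary 2 (No Elementary Compilation)** *There is no elementary function $g$ such that every solvable $\mathcal{WSC}|^{\ne}_{sfwd}$ task of size $n$, with unrestricted arity, can be mapped to a solvable conformant task with the following properties:*

1. *it has at most $g(n)$ propositions, and*
2. *each of its plans of length $L$ yields an original plan of length at most $g(n+L)$.*

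*The same holds for the tasks of Corollary 1.*

**Proof:** We may take $g=\exp_h$. A conformant task with $m$ propositions has at most $2^{2^m}$ beliefs, and a shortest plan repeats none of them. So the original task would have a plan of length at most $g(n+2^{2^{g(n)}})$, which is elementary. This contradicts Theorem 1 for the tasks $\Pi(r,2,0,2)$, which have size $O(r)$. It also contradicts Corollary 1. □

## 5. A Matching Upper Bound

Assume a $\mathcal{WSC}|^{\ne}_{fwd}$ task of size $n$, arity $k$ and predicate arity $r$, together with bounds $D$ and $w$. We first define a supply of potential constants. We then describe, by a propositional formula, what it means for this supply to be insufficient. Finally, we show how large a supply is always enough.

### 5.1 Potential Constants

An *address* is a sequence of at most $D$ positive integers. Addresses are ordered lexicographically, with proper prefixes first. The empty address is $\varepsilon$, and $T_N$ is the set of addresses with entries at most $N$.

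A *tree* is a finite prefix-closed set of addresses containing $\varepsilon$. Its *leaves* are the members that have no proper extension in it. An *embedding* is an injective map from a tree to addresses that preserves length, the prefix relation and the order. Its image is a tree, and we call the map an *isomorphism* onto that image. Inverses of isomorphisms are isomorphisms, and embeddings preserve longest common prefixes. There is at most one isomorphism between two trees. A tree with at most $K$ leaves embeds into $T_K$.

**Definition 2** *Each $c\in C_0$ is a* term *with address $\varepsilon$. Let $o$ have $l\ge0$ linked inputs, and let $t_1,\dots,t_l$ be terms. Let $z$ be the largest of their addresses, or $\varepsilon$ if $l=0$. For each $i\ge1$, the expression $\kappa=o(t_1,\dots,t_l;\,zi)$ is a* call *with address $zi$. Its* outputs *$\kappa.y$, for $y\in Y_o$, are terms with the same address. Depth and width are computed as in Definition 1, and only calls of depth at most $D$ and width at most $w$ are admitted.*

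The length of an address never exceeds the depth of its call. The *support* of a term or call consists of $\varepsilon$ and all addresses occurring in it. The term or call is *over* $T_N$ if its support is contained in $T_N$. Attaching each call to the largest address of its arguments has the following effect.

**Lemma 1 (Supports)** *The support of a call is a tree whose largest element is the address of the call. Its number of leaves is at most the width of the call.*

**Proof:** We use induction. Let $U$ be the union of $\{\varepsilon\}$ and the supports of the arguments. Its largest element is $z$, which is therefore a leaf. If $U=\{\varepsilon\}$, it has one leaf. Otherwise, each leaf of $U$ is a leaf of the support of an argument outside $C_0$, so $U$ has at most $\sum_i\mathrm{width}(t_i)$ leaves. Adding $zi$ replaces the leaf $z$ by $zi$, which becomes the largest element. □

### 5.2 Compilation to Satisfiability

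The *atoms* are the expressions $P(\bar t)$, for a predicate $P$ and terms $\bar t$, and the expressions $Ex(\kappa)$, for a call $\kappa$. For a tuple of terms, $Ex(\bar t)$ denotes the conjunction of $Ex(\kappa)$ over all calls $\kappa$ that have an output in $\bar t$.

The formula $F(N)$ consists of the following clauses, with terms and calls ranging over $T_N$.

- **(F1)** The literals of $\phi_0$.
- **(F2)** $Ex(\bar t)\Rightarrow\gamma[\bar t]$, for each constraint $\forall\bar x:\gamma$.
- **(F3)** $Ex(\kappa)\Rightarrow l$, for each effect literal $l$ of the operator of $\kappa$, instantiated with the arguments and outputs of $\kappa$.
- **(F4)** $Ex(\bar t)\wedge\mathrm{pre}_o[\bar t]\Rightarrow Ex(\kappa)$, where $\bar t$ instantiates $X_o$, and $\kappa$ is any call of $o$ whose arguments are the linked components of $\bar t$.
- **(F5)** $\neg(Ex(\bar t)\wedge\psi[\bar t])$, where $\phi_G=\exists\bar x:\psi$.

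In (F4) and (F5), inequalities are evaluated by comparing terms. A true inequality is dropped, and a false one removes the clause.

There are at most $\tau=(nN)^{(k+1)^D}$ terms over $T_N$, and at most as many calls. Indeed, if $\tau_j\ge1$ bounds the number of terms of depth at most $j$, then $nN\tau_j^k$ does so for depth $j+1$. It follows that
$$B(N):=\tau^{k+3}=(nN)^{(k+3)(k+1)^D}$$
bounds both the number of atoms over $T_N$ and the number of clauses of $F(N)$.

**Lemma 2 (Plans and Formulas)** *Assume $N\ge1$.*

*(a) If $F(N)$ is unsatisfiable, then there is a $(D,w)$-plan of length at most $B(N)$ in which the outputs of each action are those of a call of its operator over $T_N$.*

*(b) If there is a $(D,w)$-plan of length at most $N$, then $F(N)$ is unsatisfiable.*

*(c) If there is a $(D,w)$-plan and the task has no inequalities, then $F(1)$ is unsatisfiable.*

**Proof Sketch:** For (a), apply all actions over $T_N$ until none fires. An execution that misses the goal yields a model of $F(N)$. For (b), a model tells the environment how to answer the $i$-th action, namely as it answers the corresponding call with last address entry $i$. Without inequalities, it can use the entry 1 every time. □

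This already settles the original language. Under strictly forward effects, there is exactly one call over $T_1$ per operator. So parts (c) and (a), together with HBHP's Theorem 8, give the following.

**Theorem 2 (Completeness without Inequalities)** *A $\mathcal{WSC}|_{fwd}$ task with a $(D,w)$-plan has one of length at most $B(1)$. A solvable $\mathcal{WSC}|_{sfwd}$ task has a plan that uses one output tuple per operator, and hence its HBHP compilation is solvable.*

To handle inequalities, we exploit the symmetry of $F(N)$. Put $R=rw$ and $K=(k+1)w$. The *support* $\mathrm{supp}(p)$ of an atom $p$ is the union of $\{\varepsilon\}$ and the supports of its terms or call. The support of a clause is defined likewise, from the terms and the call used to instantiate it. By Lemma 1, supports of atoms have at most $R$ leaves, and supports of clauses have at most $K$ leaves.

An embedding acts on every term, call, atom and clause whose support lies in its domain, by replacing addresses. This action is injective on terms, and it respects Definition 2 because it preserves largest addresses and parents. Hence:

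**(Sym)** An embedding of the support of a clause of $F(N)$ into $T_{N'}$ maps that clause to a clause of $F(N')$.

Two atoms have the same *shape* if an isomorphism between their supports maps one to the other. An atom is determined by its shape and its support. Since $R\le K$, every shape occurs over $T_K$. Let $F^*$ result from $F(K)$ by replacing each atom with its shape, regarded as a propositional variable.

**Lemma 3 (Shapes Suffice)** *Let $\eta=(D+1)R+1$, $M_0=(D+K)B(K)$ and $N^*=\exp_{R-1}(2\eta M_0^{\eta})$. If $F^*$ is satisfiable, then so is $F(N)$ for every $N$. If $F(N^*)$ is satisfiable, then so is $F^*$.*

**Proof Sketch:** The first claim follows from (Sym). For the second, we pass to smaller copies of the address tree. Each pass costs one exponential and makes truth values independent of one more leaf of the support. After $R-1$ passes, only the first leaf matters, so each branch of the tree defines an assignment to shapes. If $F^*$ is unsatisfiable, then each branch falsifies some clause. Applying the pigeonhole principle to these clauses, rather than to the exponentially many assignments, yields a copy of $T_K$ on which one clause is false. □

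### 5.3 Computational Properties

Lemmas 2 and 3 show that the following three statements are equivalent: a $(D,w)$-plan exists; $F^*$ is unsatisfiable; $F(N^*)$ is unsatisfiable.

**Theorem 3 (Upper Bound)** *For every $k$ there is a constant $c$ with the following property. Assume a $\mathcal{WSC}|^{\ne}_{fwd}$ task of size $n$, arity $k$ and predicate arity $r$, without inconsistent actions. If it has a $(D,w)$-plan, then it has one of length at most $\exp_{rw-1}(n^{c^D})$.*

**Proof:** A constant of depth at most $D$ has width at most $k^D$, so we may assume $w\le k^D$. Then $K$ and $\eta$ are at most $2^{O(D)}$, and $2\eta M_0^\eta\le n^{2^{O(D)}}$. The hidden constants depend only on $k$. Lemma 2(a) yields a plan of length at most $B(N^*)\le(N^*)^{2^{O(D)}}$.

It remains to note that $\exp_h(x)^e\le\exp_h(x^e)$ for integers $x\ge2$ and $e\ge1$. This follows by induction on $h$, using $ey\le y^e$ for $y\ge2$. □

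**Corollary 3 (Exact Height)** *Fix $r\ge2$, $w\ge1$, $D\ge2$ and $k\ge\max(r+1,w+3)$. Consider the $\mathcal{WSC}|^{\ne}_{fwd}$ tasks of size at most $n$, arity $k$ and predicate arity $r$ that have no inconsistent actions and have a $(D,w)$-plan. The worst-case length of a shortest $(D,w)$-plan is $\exp_{rw-1}(n^{\Theta(1)})$. For the strictly forward tasks among them, it is $\exp_{r-1}(n^{\Theta(1)})$. The same bounds hold for the number of constants that such plans need.*

**Proof:** Theorem 3 gives the upper bounds, since each action has at most $k$ outputs. For the lower bounds, apply Theorem 1 with $b=\Theta(n)$. Use $\Pi(r,2,0,b)$ for $w=1$ and for strictly forward effects, and $\Pi(r,w,1,b)$ for $w\ge2$. □

None of this growth shows in the decision problem.

**Theorem 4 (Plan Existence)** *Fix $k$, $D$ and $w$. Assume a $\mathcal{WSC}|^{\ne}_{fwd}$ task of arity $k$ without inconsistent actions. Deciding whether it has a $(D,w)$-plan is coNP-complete. In particular, this holds for unrestricted plan existence in $\mathcal{WSC}|^{\ne}_{sfwd}$ with arity $k$.*

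**Proof:** The formula $F(K)$ can be built in polynomial time. To compare the shapes of two atoms, we test the only order-preserving bijection between their supports, if there is one. So $F^*$ can be built in polynomial time, which proves membership.

For hardness, assume a CNF $\psi$, and treat its variables as 0-ary predicates. Take a new 0-ary predicate $G$ as the goal, and a constraint $\gamma\vee G$ for each clause $\gamma$ of $\psi$. There are no operators and no initial literals. The empty sequence is a plan iff $\psi$ is unsatisfiable. □

## 6. Related Work

The closest work is that of HBHP, whose formalism and question we have taken up. Corrêa, De Giacomo, Helmert, and Rubin (2024) study classical planning with object creation. It is semi-decidable, and it becomes decidable when the number of objects per state is bounded. Corrêa (2025) uses the chase to show that the delete-free case is still undecidable. Our bounds concern decidable classes with uncertain outputs, where the number of objects is the quantity to be determined. Jonsson and Bäckström (1998) exhibit classical tasks with tractable plan existence and exponentially long plans. Corollary 3 and Theorem 4 give a gap of this kind with any fixed number of exponentials.

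Theorem 2 serves as a baseline. Its argument, that one witness per tuple of arguments is enough in the absence of equality, is familiar from Herbrand's theorem and from the Skolem chase (Marnette, 2009).

Deciding the existence of large models by looking for homogeneous ones goes back to Ramsey (1930). Its extension to terms is due to Ehrenfeucht and Mostowski (1956), and Ressayre (1988) develops it for sentences with bounded closure depth. The formula $F^*$ follows this tradition. Ramsey theorems for trees of bounded height are also known (Fouché, 1999). In the infinite version, due to Shelah and reproved by Kim, Kim, and Scow (2014), the number of exponentiations used by the proof grows with the height of the tree. We need a tower height that depends only on the number of leaves. We obtain it by running the argument of Erdős and Rado (1952) in lexicographic order.

The combinatorial core of the lower bound is the small chromatic number of shift graphs (Erdős & Hajnal, 1968). We use it in the form known from distributed coloring (Cole & Vishkin, 1986; Linial, 1992), and Lemma 4 below is not new. Our contributions are its encoding within forward effects, the identification of width as the governing parameter, and the matching upper bound.

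## 7. Discussion

HBHP's compilation preserves solvability on the whole class for which it was designed. It does not tolerate even one inequality in the goal. With inequalities, fixed arity and fixed depth, the necessary supply of constants is a tower of height $rw-1$ in the worst case, although a single SAT call decides whether some supply suffices.

We have determined the height of the tower, but not the polynomial at its top, nor the exact dependence of that polynomial on the depth. Our hard tasks are also artificial, and it would be useful to find natural restrictions on inequalities that keep the supply small. Finally, the plans of Lemma 2(a) have a short description, since they apply all available services repeatedly. A composition tool that returns such a loop, together with a refutation of $F^*$, would avoid writing down a long plan. By Theorem 1, it could not avoid long executions.

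## Appendix A. Proofs

We begin with the coloring needed for Theorem 1.

**Lemma 4** *Assume $m\ge1$, $b\ge2$, and an alphabet $\Sigma$ of size $\exp_{m-1}(b)$. Then $\Sigma^m$ can be colored with $8b$ colors so that $\lambda_1\dots\lambda_m$ and $\lambda_2\dots\lambda_{m+1}$ have different colors unless $\lambda_1=\dots=\lambda_{m+1}$.*

**Proof:** For $j=1,\dots,m$, we construct a coloring $\chi_j$ of $\Sigma^j$ with the analogous property and at most $8\exp_{m-j}(b)$ colors. Let $\chi_1$ be the identity.

Given $\chi_j$ with $j<m$, put $Q=\exp_{m-j-1}(b)\ge2$, and write the colors of $\chi_j$ as bit strings of length $Q+3$. Words of length $j+1$ whose letters are all equal get the color $\bot$. For any other word $\lambda_1\dots\lambda_{j+1}$, the strings $\alpha=\chi_j(\lambda_1\dots\lambda_j)$ and $\beta=\chi_j(\lambda_2\dots\lambda_{j+1})$ differ. The word gets the color $(i,\alpha_i)$, where $i$ is the first position with $\alpha_i\ne\beta_i$. This uses at most $2Q+7\le8Q$ colors.

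Say $\lambda_1,\dots,\lambda_{j+2}$ are not all equal. The two subwords of length $j+1$ overlap, so they are not both colored $\bot$. If neither is, then their colors have the form $(i,\alpha_i)$ and $(i',\beta_{i'})$ with $\alpha_i\ne\beta_i$. These differ. □

**Theorem 1.** *Assume $r,f,b\ge2$, $d\ge0$ and $w=f^d$. Then $\Pi(r,f,d,b)$ has a plan, and all its plans are $(d+1,w)$-plans. Every plan has an execution in which **get** fires more than $\exp_{rw-1}(b)$ times.*

**Proof:** Put $m=rw$. For words of equal length $\ell$, write $u\to u'$ if $u=\lambda_1\dots\lambda_\ell$ and $u'=\lambda_2\dots\lambda_{\ell+1}$ with $\lambda_1\ne\lambda_{\ell+1}$. For single letters, this means $u\ne u'$.

For words $u_1,\dots,u_q$ of length $\ell$, the interleaving $[u_1,\dots,u_q]$ lists their first letters, then their second letters, and so on. If it equals $\lambda_1\dots\lambda_{q\ell}$, then $u_i=\lambda_i\lambda_{i+q}\dots\lambda_{i+q(\ell-1)}$. The relation $u_1\to u_{q+1}$ says exactly that this formula also holds for $i=q+1$, with some letter $\lambda_{q\ell+1}\ne\lambda_1$. Therefore:

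**(Int)** If $u_1\to u_{q+1}$, then $[u_1,\dots,u_q]\to[u_2,\dots,u_{q+1}]$. Every pair $u\to u'$ whose length is divisible by $q$ arises in this way.

*Depth and width.* Every effect fixes all $L_i$ on its outputs, and $C_0$ is empty. So $L_0$ holds exactly for the outputs of **get**, and $L_j$ exactly for those of **join**$_j$. By induction, constants satisfying $L_j$ have depth $j+1$ and width $f^j$. All other constants have depth and width 1.

*A plan exists.* By Ramsey's theorem, there is an $N$ such that every coloring of the $m$-subsets of $\{1,\dots,N\}$ with $8b$ colors has an $(m+1)$-set whose $m$-subsets all have the same color.

The plan first calls **get** $N$ times, with outputs $\langle1\rangle,\dots,\langle N\rangle$. Then, for $j=1,\dots,d$, it applies **join**$_j$ to every tuple $\langle u_1\rangle,\dots,\langle u_f\rangle$ of constants of level $j-1$, with output $\langle[u_1,\dots,u_f]\rangle$. All these actions fire, and they create one constant $\langle u\rangle$ for each word $u$ of length $f^j$, for $0\le j\le d$. Finally, the plan applies every **step** and **match** operator to every tuple of these constants, each time with new outputs.

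Suppose that some execution misses the goal. Then no action of the last phase fired. Since truth values never change, all their preconditions are false in the final state. We claim that this state satisfies $\mathit{Next}_j(\langle u\rangle,\langle u'\rangle)$ whenever $u\to u'$ and the words have length $f^j$.

For $j=0$, the two constants are different and the goal is false, so the claim follows from the first constraint. For $j>0$, use (Int) to write $u=[u_1,\dots,u_f]$ and $u'=[u_2,\dots,u_{f+1}]$ with $u_1\to u_{f+1}$. Consider **step**$_j$ on the inputs $\langle u\rangle,\langle u'\rangle,\langle u_1\rangle,\dots,\langle u_{f+1}\rangle$. By the effects of **join**$_j$ and by induction, all precondition literals except the last one are true. So the last one is false, which proves the claim.

Identify each $m$-subset of $\{1,\dots,N\}$ with its increasing word $[u_1,\dots,u_r]$. Color it with some $c$ for which $\mathit{Col}_c(\langle u_1\rangle,\dots,\langle u_r\rangle)$ holds. Such a $c$ exists by the second constraint. By the choice of $N$, there are $\lambda_1<\dots<\lambda_{m+1}$ such that $\lambda_1\dots\lambda_m$ and $\lambda_2\dots\lambda_{m+1}$ have the same color $c$. By (Int), these words are $[u_1,\dots,u_r]$ and $[u_2,\dots,u_{r+1}]$ with $u_1\to u_{r+1}$. By the claim, the precondition of **match**$_c$ holds for $\langle u_1\rangle,\dots,\langle u_{r+1}\rangle$. This is a contradiction.

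*Plans are long.* Take $\Sigma$ and the coloring from Lemma 4, and consider any plan. We construct an execution, for as long as **get** has fired at most $|\Sigma|$ times.

Each output of **get** is assigned an unused letter of $\Sigma$. Each output of a **join** action is assigned the interleaving of the words of its inputs. Write $u(x)$ for the word of a constant $x$. Truth values are chosen as follows.

- $L_j$ is as prescribed by the effects.
- $\mathit{Part}_i(y,x)$ holds iff $y$ was created by a **join** action with $i$-th input $x$.
- $\mathit{Twin}(x,x')$ holds iff $x=x'$, and $\mathit{Next}_0(x,x')$ holds iff $x\ne x'$.
- For $j\ge1$, $\mathit{Next}_j(x,x')$ holds iff both constants have level $j$ and $u(x)\to u(x')$.
- If $x_1,\dots,x_r$ all have level $d$, then $\mathit{Col}_c(x_1,\dots,x_r)$ holds iff $c$ is the color of $[u(x_1),\dots,u(x_r)]$. Otherwise it holds iff $c=1$.

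Each value is fixed once its arguments exist, and the constraints and the effects of **get** and **join** are satisfied. So these choices are legal outcomes. For constants of level $j$, including $j=0$, $\mathit{Next}_j(x,x')$ is equivalent to $u(x)\to u(x')$.

No **step** action fires in such a state. Its positive literals imply that $z$ and $z'$ were joined from $x_1,\dots,x_f$ and from $x_2,\dots,x_{f+1}$, and that $u(x_1)\to u(x_{f+1})$. By (Int), $\mathit{Next}_j(z,z')$ is then true.

No **match** action fires either. By (Int), its precondition would yield two words $u\to u'$ of length $m$ with the same color, contradicting Lemma 4.

The goal is false in all these states. Since the sequence is a plan, the construction cannot reach its end. Hence **get** fires a $(|\Sigma|+1)$-th time, and we complete the execution arbitrarily. □

We now turn to the upper bound.

**Proof of Lemma 2:** (a) Use the terms over $T_N$ as constants. Each instance $(\bar t,\kappa)$ of (F4) defines an action, with inputs $\bar t$ and the outputs of $\kappa$. A *round* lists all these actions, of which there are at most $\tau^{k+1}$. Our sequence consists of $\tau+1$ rounds, so its length is at most $B(N)$. In every execution, each constant has the depth and width of its term.

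Consider an execution. The outputs of a call are created together and at most once, so at most $\tau$ actions fire. Hence there is a round in which none fires. The state $s$ during this round is the final state, and none of our actions can fire in it.

Make $Ex(\kappa)$ true iff the outputs of $\kappa$ exist in $s$. Give the atoms $P(\bar t)$ over $C_s$ their values in $s$, and make the other atoms $P(\bar t)$ false. Then (F1) and (F2) hold because $s\models\phi_0\wedge\Phi_{IC}$. (F3) holds because all actions with the outputs of $\kappa$ have the same effect, and effects persist. (F4) holds because no action can fire. So a clause of (F5) is false, which means that $s\models\phi_G$.

(b) Let $\langle a_1,\dots,a_L\rangle$ be a $(D,w)$-plan with $L\le N$, and suppose that $v$ satisfies $F(N)$. We construct an execution together with a map $h$ from the existing constants to terms over $T_N$. We maintain the following invariants:

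1. $h$ is injective, is the identity on $C_0$, and preserves depth and width.
2. $v$ satisfies $Ex(h(c))$ for each existing constant $c$.
3. Each proposition $P(\bar c)$ has the value $v(P(h(\bar c)))$.

On $C_0$, invariant 3 defines an initial state, by (F1) and (F2). If $a_i$ does not fire, there is nothing to do.

Say that $a_i$ fires, with operator $o$, inputs $\bar c$, and linked inputs $c_1,\dots,c_l$. Since every action has an outcome, the execution built so far can be completed. So the outputs of $a_i$ have depth at most $D$ and width at most $w$. Hence $\kappa=o(h(c_1),\dots,h(c_l);\,zi)$, with $z$ as in Definition 2, is an admitted call over $T_N$.

Because $h$ is injective, $h(\bar c)$ satisfies the inequalities of $\mathrm{pre}_o$. By (F4) and the invariants, $v$ satisfies $Ex(\kappa)$. Extend $h$ by mapping the outputs of $a_i$ to those of $\kappa$. The map remains injective, since no earlier step used an address ending in $i$. Define the next state by invariant 3. It extends the previous state, satisfies $\Phi_{IC}$ by (F2), and satisfies $\mathrm{eff}_{a_i}$ by (F3). It is therefore an outcome of $a_i$.

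If a tuple $\bar c$ satisfied the goal in the final state, then $h(\bar c)$ would falsify a clause of (F5). So this execution misses the goal, a contradiction.

(c) Repeat the proof of (b) with a model of $F(1)$, using the address $z1$ at every step. The map $h$ need no longer be injective, but injectivity was used only for inequalities. □

For Lemma 3 we need two facts about trees.

**Lemma 5** *Assume a finite rooted tree whose leaves all have the same depth, and whose inner nodes have at least $CM$ children each. Assume that its leaves are colored with $C$ colors. Then it has a subtree with the same root and depth in which every inner node has $M$ children and all leaves have the same color.*

**Proof:** We use induction on the depth. Choose such a subtree below each child of the root, and keep $M$ children whose subtrees have the same color. □

For a tree $S$, let $S^{(j)}$ consist of its first $j$ leaves and their prefixes. If $S$ has at most $j$ leaves, then $S^{(j)}=S$. Let ${\downarrow}x$ denote the set of prefixes of an address $x$.

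**Lemma 6** *Assume $j,\beta\ge1$, $M\ge\beta D+2$ and $N\ge2^{M^{(D+1)(j+1)+1}}$. Let $\chi$ color the subtrees of $T_N$ that have $j+1$ leaves with $2^\beta$ colors. Then there is an embedding $e:T_M\to T_N$ such that $\chi(e(S))=\chi(e(S'))$ for all isomorphic trees $S,S'\subseteq T_M$ with $j+1$ leaves and $S^{(j)}=S'^{(j)}$.*

**Proof:** List $T_M$ in increasing order as $u_1,\dots,u_m$, where $M\le m\le M^{D+1}$. Put $C=2^{\beta Dm^j}$ and $N_t=M(2C)^{m-t}$. Then $N_m=M$, and
$$\log_2N_0=\log_2M+m+\beta Dm^{j+1}\le(\beta D+2)m^{j+1}\le M^{(D+1)(j+1)+1}.$$
So $N_0\le N$. Let $\chi_0$ be the restriction of $\chi$ to the subtrees of $T_{N_0}$.

Say that $x$ is *to the right of* $u$ if $x>u$ and $u$ is not a prefix of $x$. Let $\mathcal U_t$ be the set of subtrees of $T_M$ with $j$ leaves whose last leaf is $u_t$. It has at most $m^j$ members. If $U\in\mathcal U_t$ and $x$ is to the right of $u_t$, then $U\cup{\downarrow}x$ has $j+1$ leaves.

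We construct embeddings $g_t:T_{N_t}\to T_{N_{t-1}}$, and put $\chi_t(S)=\chi_{t-1}(g_t(S))$. The map $g_t$ will fix every node that is not to the right of $u_t$, and $\chi_t$ will have the following property.

**(H$_t$)** For $U\in\mathcal U_t$ and $x$ to the right of $u_t$, the color of $U\cup{\downarrow}x$ depends only on $U$, the length of $x$, and the longest common prefix of $x$ and $u_t$.

To construct $g_t$, label each $x\in T_{N_{t-1}}$ to the right of $u_t$ with the vector $(\chi_{t-1}(U\cup{\downarrow}x))_{U\in\mathcal U_t}$. There are at most $2^{\beta m^j}$ labels.

Let $z$ be a proper prefix of $u_t$, and let $i_z\le M$ be the next entry of $u_t$. Consider the rooted tree formed by $z$, its children $zi$ with $i>i_z$, and all their descendants in $T_{N_{t-1}}$. Each inner node has at least $N_{t-1}-M\ge CN_t$ children. Color each leaf with the sequence of labels on its path from $z$, excluding $z$. This uses at most $C$ colors. Lemma 5 yields a subtree $W_z$, with $N_t$ children per inner node, in which the label of a node other than $z$ depends only on its length.

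Let $g_t$ map the child $z(i_z+i)$ to the $i$-th child of $z$ in $W_z$. Below these nodes, let it map $i$-th children to $i$-th children in $W_z$. Doing this for every $z$ defines $g_t$ on all nodes to the right of $u_t$. The children of each node are mapped in increasing order to children of its image, so $g_t$ is an embedding. It fixes each $U\in\mathcal U_t$, and so (H$_t$) follows from the choice of the $W_z$.

For $t'>t$, the embedding $g_{t'}$ also fixes $u_t$ and each $U\in\mathcal U_t$. It preserves lengths, longest common prefixes with $u_t$, and being to the right of $u_t$. Hence $\chi_m$ satisfies (H$_t$) for all $t$.

Put $e=g_1\circ\dots\circ g_m$, and let $S,S'$ be as in the statement. Then $S=U\cup{\downarrow}x$ and $S'=U\cup{\downarrow}x'$, for some $t$, some $U\in\mathcal U_t$, and $x,x'$ to the right of $u_t$. The isomorphism fixes $u_t$ and maps $x$ to $x'$. So $x$ and $x'$ have the same length and the same longest common prefix with $u_t$, and (H$_t$) gives the claim. □

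**Proof of Lemma 3:** Say that $v^*$ satisfies $F^*$. Give each atom the value of its shape. The support of any clause of $F(N)$ embeds into $T_K$. By (Sym), the image of the clause belongs to $F(K)$, and corresponding atoms have the same shape. So the clause is satisfied.

For the second claim, put $\beta=B(K)$. This bounds both the number of shapes and the number of clauses of $F(K)$. We have $M_0\ge\beta D+2$ and $M_0\ge\beta K$.

Define $M_j=2^{M_{j-1}^{\eta}}$. The function $G(M)=2\eta M^\eta$ satisfies $G(2^{M^\eta})=2\eta\,2^{\eta M^\eta}\le2^{G(M)}$. Hence
$$M_{R-1}\le G(M_{R-1})\le\exp_{R-1}(G(M_0))=N^*.$$
So if $F(N^*)$ is satisfiable, then its subset $F(M_{R-1})$ is satisfiable.

Call an assignment *$j$-determined* if the value of each atom $p$ depends only on its shape and on $\mathrm{supp}(p)^{(j)}$. Every assignment is $R$-determined, because an atom is determined by its shape and support. We show that, for $1\le j<R$, a $(j+1)$-determined model $v$ of $F(M_j)$ yields a $j$-determined model of $F(M_{j-1})$.

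Write $v(p)=\varphi(\mathrm{shape}(p),\mathrm{supp}(p)^{(j+1)})$, where $\varphi$ is 0 on arguments that do not occur. Color each tree $S\subseteq T_{M_j}$ with $j+1$ leaves by the vector of values $\varphi(\theta,S)$, over all shapes $\theta$. Since $(D+1)(j+1)+1\le\eta$, Lemma 6 yields an embedding $e:T_{M_{j-1}}\to T_{M_j}$. By (Sym), $v'(p):=v(e(p))$ is a model of $F(M_{j-1})$.

Let $p$ and $p'$ have the same shape, with $\mathrm{supp}(p)^{(j)}=\mathrm{supp}(p')^{(j)}$. Their supports are isomorphic. If these have at most $j$ leaves, then they are equal, and $p=p'$. Otherwise, $\mathrm{supp}(p)^{(j+1)}$ and $\mathrm{supp}(p')^{(j+1)}$ are isomorphic trees with the same first $j$ leaves. Their images under $e$ have the same color, so $v'(p)=v'(p')$. Thus $v'$ is $j$-determined.

After $R-1$ such steps, we have a 1-determined model $v$ of $F(M_0)$. Write $v(p)=\varphi(\mathrm{shape}(p),u)$, where $u$ is the first leaf of $\mathrm{supp}(p)$, again with default value 0. The length of $u$ depends only on the shape $\theta$ of $p$, and we denote it by $\ell(\theta)$. For each leaf $x$ of $T_{M_0}$, define an assignment to shapes by
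$$v_x(\theta)=\varphi(\theta,\ \text{the prefix of }x\text{ of length }\ell(\theta)).$$

Suppose that $F^*$ is unsatisfiable. Color each leaf $x$ with a clause of $F(K)$ whose image in $F^*$ is false under $v_x$. Since $M_0\ge\beta K$, Lemma 5 yields an embedding $e:T_K\to T_{M_0}$ such that all leaves of $e(T_K)$ have the same color $\gamma$. By (Sym), $e(\gamma)$ is a clause of $F(M_0)$.

Consider any literal of $e(\gamma)$, with atom $p$. The first leaf of $\mathrm{supp}(p)$ is a prefix of some leaf $x$ of $e(T_K)$, so $v(p)=v_x(\mathrm{shape}(p))$. Since $v_x$ falsifies the image of $\gamma$ in $F^*$, this literal is false under $v$. Hence $v$ falsifies $e(\gamma)$, a contradiction. □

## References

Cole, R., & Vishkin, U. (1986). Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control, 70*(1).

Corrêa, A. B. (2025). Delete-free planning with object creation is undecidable. In *Proc. ICAPS 2025*.

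Corrêa, A. B., De Giacomo, G., Helmert, M., & Rubin, S. (2024). Planning with object creation. In *Proc. ICAPS 2024*.

Ehrenfeucht, A., & Mostowski, A. (1956). Models of axiomatic theories admitting automorphisms. *Fundamenta Mathematicae, 43*.

Erdős, P., & Hajnal, A. (1968). On chromatic number of infinite graphs. In *Theory of Graphs (Proc. Colloq., Tihany, 1966)*.

Erdős, P., & Rado, R. (1952). Combinatorial theorems on classifications of subsets of a given set. *Proceedings of the London Mathematical Society (3), 2*.

Fouché, W. L. (1999). Symmetries and Ramsey properties of trees. *Discrete Mathematics, 197/198*.

Hoffmann, J., Bertoli, P., Helmert, M., & Pistore, M. (2009). Message-based web service composition, integrity constraints, and planning under uncertainty: A new connection. *Journal of Artificial Intelligence Research, 35*, 49–117. arXiv:1401.3470.

Jonsson, P., & Bäckström, C. (1998). Tractable plan existence does not imply tractable plan generation. *Annals of Mathematics and Artificial Intelligence, 22*.

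Kim, B., Kim, H.-J., & Scow, L. (2014). Tree indiscernibilities, revisited. *Archive for Mathematical Logic, 53*. arXiv:1111.0915.

Linial, N. (1992). Locality in distributed graph algorithms. *SIAM Journal on Computing, 21*(1).

Marnette, B. (2009). Generalized schema-mappings: From termination to tractability. In *Proc. PODS 2009*.

Ramsey, F. P. (1930). On a problem of formal logic. *Proceedings of the London Mathematical Society (2), 30*.

Ressayre, J.-P. (1988). Formal languages defined by the underlying structure of their words. *Journal of Symbolic Logic, 53*(4).
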